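# Robustness, hierarchy, and contrast enhancement in recurrent neural circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Columns of lateral inhibitory circuits have been proposed as a way to resolve small input contrasts without fine-tuning. The theory of balanced amplification suggests that this anatomy is optional, because a feedforward chain can be hidden inside recurrent connectivity. We prove that, with bounded weights, the chain cannot be hidden robustly. Consider a firing-rate network in which the dissipation and total synaptic weight of each neuron are bounded, at an operating point that stays stable under all parameter changes within a fixed tolerance. Then the neurons can be given heights $h$ such that both the gain and the effective synapse from a neuron $b$ to a neuron $a$ are at most a constant times $e^{h_a-h_b}$. The constant does not depend on the size, signs or topology of the network. For sigmoidal networks that remain monostable for every input throughout the tolerance, the bound covers every anatomical synapse. If those synapses are also bounded below, resolving a contrast $\varepsilon$ requires a wiring diagram of depth $\Omega(\log(1/\varepsilon))$, an order that columns attain. Finally, we study excitatory-inhibitory networks that play a zero-sum game. With tolerance $\alpha$, their gain is at most $1/\alpha$. If only a decay rate $\alpha$ is required and the excitatory-inhibitory coupling is bounded, $k$ inhibitory neurons allow a gain of order $\alpha^{-(2k+1)}$ and no more, however many excitatory neurons there are.

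## Introduction

A circuit that categorizes nearly equal stimuli must turn a small difference in its inputs into a large difference in its rates. A symmetric, energy-based network [1] can do so by flattening one direction of its energy, which places it close to instability. Real circuits, however, keep working while their parameters vary considerably [2]. Betteti, Retnaraj, Davydov, Cortés and Bullo [3] met this conflict in their game-theoretic study of excitatory-inhibitory (E-I) networks. They proposed to resolve it by stacking monostable lateral inhibition circuits into a column, whose depth grows as the logarithm of the required precision. Their conjecture that Lyapunov diagonal stability ($\mathcal{LDS}$) implies monostability has since been proved [4]. These results show that a column is sufficient. They leave open whether some other architecture, with no hierarchy, could do as well.

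There is reason to think that one could. A recurrent network can behave as a feedforward chain whose stages are activity patterns rather than neurons [5, 6]. This mechanism underlies balanced amplification in E-I circuits [7] and models of transient dynamics in motor cortex [8]. It produces large gains with no eigenvalue near instability, and the chain need not be visible in the wiring. Links between such non-normal amplification and directed anatomy have been observed in data [9] and studied in linear models [10]. With weights of both signs, though, cancellations can conceal the chain.

Here we show that concealment requires fine-tuning. We assume bounded weights and stability under all parameter changes within a fixed tolerance, and we deduce that the neurons themselves form a hierarchy. Large gains point up the hierarchy, and synapses that point down are exponentially weak. The result applies to inhibition-stabilized operating points, and it needs no symmetry or sign condition. We derive lower bounds on the depth of robust contrast enhancers. We then determine what the zero-sum E-I networks of [3, 11] can amplify, with and without fine-tuning. Formal statements and proofs are in the Supporting information (SI).

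The closest mathematical antecedent that we know is Rump's bound on cycle products [12], which is related to the structured singular value [13]. It gives heights that control the entries of a robustly invertible matrix's inverse. Our theorem controls the inverse and the matrix by the *same* heights, which is what connects function to anatomy. Its proof uses dynamical stability, and not only invertibility.

## Taking variability into account

### What a circuit must tolerate

We consider $N$ neurons with firing-rate dynamics

$$\dot x=-Dx+\Phi(Wx+u), \tag{1}$$

where $D=\operatorname{diag}(d_a)$ and the activation is a sigmoid or the saturation $[\,\cdot\,]_0^1$. We assume $d_a\ge1$ and $d_a+\sum_b|W_{ab}|\le w$. Some bound of this kind is needed, since a single balanced E-I pair has arbitrarily large gain when its weights are large [7].

At an operating point with diagonal matrix of slopes $\Sigma$, the Jacobian and the gain matrix are

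$$A=-D+\Sigma W,\qquad G=-A^{-1}.$$

The operating point is *$\alpha$-robust* if no unstable eigenvalue appears when each dissipation rate changes by at most $\alpha$ and each synapse by at most a fraction $\alpha$, with the slopes held fixed. The network is *$\alpha$-robustly monostable* if, after every such change, each input has a globally asymptotically stable equilibrium.

### Every robust amplifier has an up and a down

At every $\alpha$-robust operating point there are heights $h_1,\dots,h_N$ with

$$|G_{ab}|\le K e^{h_a-h_b}\quad\text{(gains)},\qquad |A_{ab}|\le C e^{h_a-h_b}\quad\text{(synapses, }a\ne b). \tag{2}$$

The constants depend only on $\alpha$ and $w$ (Theorem 1). For a robustly monostable sigmoidal network, $A_{ab}$ can be replaced by the anatomical weight $W_{ab}$, and both constants are polynomial in $w/\alpha$.

If the activity of neuron $a$ is measured in units of $e^{h_a}$, then (2) says that all gains and all synapses are bounded. A gain of $1/\varepsilon$ therefore places the output at least $\ln(1/(K\varepsilon))$ above the input. The heights can also be chosen so that a path of synapses climbs from input to output in steps of at most $\ln(4KwN)$. Slicing the heights at this spacing gives a column. The path visits every layer between input and output, and feedback decays exponentially with the number of layers that it descends.

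### Feedback caps the gain

Suppose that, at a robust operating point, the output neuron projects back to the input neuron through $\ell$ effective synapses of strength at least $\omega$. Then the forward gain is at most $2K(C/\omega)^\ell$, whatever the signs of those synapses and whatever the rest of the network does. A similar bound holds for the whole transient response (Theorem 2). Thus a short, strong feedback pathway limits amplification even when it is inhibitory, and even when other pathways cancel it exactly at the nominal weights.

## How deep a column must be

Give each strongly connected component of the wiring diagram a weight of one plus its diameter. The *depth* $\Lambda$ is the largest total weight of the components met by one path. An all-to-all network has depth 2, and a column of $L$ of the three-neuron lateral inhibition circuits of [3] has depth $3L$.

A robustly monostable sigmoidal network that resolves a contrast $\varepsilon$, and whose synapses have strength at least $\omega$, satisfies

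$$\Lambda\ \ge\ \frac{\ln(1/\varepsilon)}{\ln(C/\omega)}\qquad\text{(necessary depth)}. \tag{3}$$

For $\alpha<1/2$, the columns of [3] attain this order. On connected reciprocal wiring diagrams of bounded degree, the bound is attained up to a constant factor by a suitable choice of weights (Proposition 2).

There is also a bound with sharp constants. Let $\nu>\alpha$ bound the total weight that a neuron receives from other neurons. In a robustly monostable network that resolves $\varepsilon$, the response at some operating point grows along a path by at most a factor $\nu/\alpha$ per synapse. The number of neurons on this path is at least

$$1+\frac{\ln(\varepsilon/\alpha)}{\ln(\alpha/\nu)} \tag{4}$$

(Theorem 3). This has the form of the layer count in [3], with $\nu$ and $\alpha$ in the roles of their $w_{EE}$ and $1-w_{EE}$.

## What a zero-sum game can amplify

### With tolerance, no more than one neuron

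An E-I network plays a zero-sum game when

$$W=\begin{pmatrix}P&-B\\ B^\top&-Q\end{pmatrix},\qquad P=P^\top,\quad Q=Q^\top. \tag{5}$$

After the inhibitory rates are rescaled, this class contains the Wilson-Cowan and winner-take-all circuits of [3]. At an $\alpha$-robust operating point, its Euclidean gain is at most $1/\alpha$. A single self-exciting neuron achieves the same value.

### With fine-tuning, two powers per interneuron

Now require only that the nominal eigenvalues have real part at most $-\alpha$. With $k$ inhibitory neurons and $\|B\|_2\le\beta$, where $\beta\ge\alpha$, the gain is at most

$$\frac2\alpha\Big(\frac{8\beta}{\alpha}\Big)^{2k}, \tag{6}$$

regardless of the number of excitatory neurons or their coupling (Theorem 4).

A network obeying Dale's law attains the exponent $2k+1$. It is a column folded in half: the stimulus travels down through the differences between paired excitatory and inhibitory rates, and returns through their common activity. Its input and output are the same neuron, so no heights can account for its gain. The tolerance hypothesis in (2) therefore cannot be replaced by a margin on the eigenvalues.

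## Conclusions

### From function to anatomy

With bounded weights, an equilibrium can have an arbitrarily large gain at a fixed tolerance only if the network is hierarchical in the sense of (2). In this sense the columnar solution of [3] is forced. Zero-sum competition with matched reciprocal weights cannot replace it, although it can imitate it when finely tuned.

### Limits and open questions

Our tolerance is a worst-case one. Independent random errors can average out in large populations, and we make no claim about them. Circuits that decide by oscillating, or by latching after a reset, are also outside our scope. The constants are not optimized, and at a general operating point our $C$ is exponential in $(w/\alpha)\log(w/\alpha)$. The network size enters only through the layer spacing $\ln(4KwN)$, and we do not know whether it can be removed there.

# Supporting information

## 1 Preliminaries

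### 1.1 Notation and assumptions

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_2$ is the spectral norm. Submatrices are written $A_{ST}$. A *slope matrix* is a diagonal matrix $\Sigma$ with entries in $[0,1]$. Throughout, $0<\alpha<1$.

**Assumption 1 (Bounded neurons).** Every neuron satisfies $d_a\ge1$ and $d_a+\sum_b|W_{ab}|\le w$. The activation $\phi$ is either $[\,\cdot\,]_0^1$ or a *sigmoid*, meaning a bounded nondecreasing $C^1$ function with $\max\phi'=1$.

For a slope matrix $\Sigma$, set $A=-D+\Sigma W$ and $G=-A^{-1}$. Then $\|A\|_\infty\le w$. At an equilibrium with slopes $\Sigma$, the derivative of the rates with respect to the input is $G\Sigma$.

**Definition 1 (Robustness).** A real matrix $A$ is *$\alpha$-robust* if $A+\Delta$ has no eigenvalue with positive real part whenever $\Delta$ is real and

$$|\Delta_{aa}|\le\alpha,\qquad |\Delta_{ab}|\le\alpha|A_{ab}|\quad(a\ne b).$$

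Network (1) is *$\alpha$-robustly monostable* if it has a globally asymptotically stable equilibrium for every input, after every change of each $d_a$ by at most $\alpha$ and of each off-diagonal $W_{ab}$ by at most $\alpha|W_{ab}|$.

Adding a multiple of the identity gives a fact that we use repeatedly. If $A$ is $\alpha$-robust and $\Delta$ satisfies the bounds above with $\alpha'<\alpha$, then

$$\operatorname{Re}\lambda\le-(\alpha-\alpha')\quad\text{for every eigenvalue }\lambda\text{ of }A+\Delta. \tag{7}$$

**Definition 2 (Resolution).** A monostable network *resolves $\varepsilon$* if there are inputs $u\ne u'$ whose equilibria satisfy $|x_o-x_o'|\ge\|u-u'\|_1/\varepsilon$ for some neuron $o$.

For example, this holds if an input change of size $\varepsilon$ switches a rate from 0 to 1.

### 1.2 From networks to matrices

**Lemma 1 (Operating points).** Let the network be $\alpha$-robustly monostable. Then $-D+\Sigma W$ is $\alpha$-robust for every slope matrix if $\phi$ is a sigmoid, and for every slope matrix with entries in $\{0,1\}$ if $\phi=[\,\cdot\,]_0^1$. If the network resolves $\varepsilon$, then one of these matrices has $|G_{oj}|\ge1/\varepsilon$ for some $o,j$.

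*Proof.* Fix perturbed parameters $D',W'$ and a vector $v$ at which $\Phi$ is continuously differentiable. The state $x=D'^{-1}\Phi(v)$ is an equilibrium for the input $v-W'x$. It is stable, so $-D'+\Phi'(v)W'$ has no eigenvalue with positive real part. A sigmoid takes every slope in $(0,1]$, and slope 0 follows by continuity of eigenvalues. This proves the first claim.

The function $\det(D-\Sigma W)$ is affine in each slope and positive at the vertices of $[0,1]^N$, so it is positive on the whole cube. Taking secant slopes gives $x-x'=G\Sigma(u-u')$. Hence some entry of this $G$ has modulus at least $1/\varepsilon$. That entry is a fractional linear function of each slope with no pole in $[0,1]$. The slopes can therefore be moved to 0 or 1, one at a time, without decreasing its modulus. ∎

### 1.3 Two settings

Put $K=2^{12}w^2/\alpha^3$. Sections 2–4 treat two settings together, both under Assumption 1.

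- **Local setting.** The matrix $A=-D+\Sigma W$ is $\alpha$-robust for one given $\Sigma$. Set $V_{ab}=|A_{ab}|$ for $a\ne b$, and $C=(6wK)^{160w/\alpha}$.
- **Global setting.** The matrix $-D+\Sigma W$ is $\alpha$-robust for every $\Sigma$, and $A$ is any one of these matrices. Set $V_{ab}=|W_{ab}|$ for $a\ne b$, and $C=(42w/\alpha)^{10}$.

In both, set $V_{aa}=1$. Then $\|V\|_\infty\le w$, $C\ge2Kw^2$, and $|A_{ab}|\le V_{ab}$ for $a\ne b$. There is an *edge* $b\to a$ when $a\ne b$ and $V_{ab}>0$. Paths follow edges and do not repeat neurons.

By Lemma 1, robustly monostable sigmoidal networks belong to the global setting. Robustly monostable networks with the saturating activation belong to the local setting at each $\Sigma$ with entries in $\{0,1\}$.

## 2 A common majorant for gains and synapses

### 2.1 From real to complex tolerance

Let $\mathcal B_r$ be the set of complex matrices with $|\Delta_{ab}|\le rV_{ab}$ for all $a,b$. We use Vesentini's theorem [14, Section 6.4]: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applying it to a matrix exponential shows that the largest real part of the eigenvalues is also subharmonic.

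**Lemma 2 (Complex tolerance).** In both settings, for every $\Delta\in\mathcal B_{4/K}$, all eigenvalues of $A+\Delta$ have real part less than $-\alpha/4$.

*Proof.* Set $\eta=\alpha/(16w)$ and $r=4/K=\alpha\eta^2/4$. Write $\Delta=X+\mathrm iY$ with $X,Y$ real. Let $H=(I-\Sigma)W$ in the global setting and $H=0$ in the local one. Define

$$\theta(\zeta)=\frac{\zeta^2+\eta^2}{2},\qquad A(\zeta)=A+\theta(\zeta)H+X+\frac{\zeta}{\eta}Y.$$

Then $A(\mathrm i\eta)=A+\Delta$. Let $f(\zeta)$ be the largest real part of an eigenvalue of $A(\zeta)$.

For real $\zeta\in[-1,1]$ we have $0<\theta\le1$. The matrix $A+\theta H$ is $\alpha$-robust, and its off-diagonal entries have modulus at least $\theta V_{ab}$. By Cauchy–Schwarz,

$$\Big|X_{ab}+\frac\zeta\eta Y_{ab}\Big|\le r\Big(1+\frac{\zeta^2}{\eta^2}\Big)V_{ab}=\frac\alpha2\,\theta V_{ab}.$$

Thus (7) gives $f+\alpha/2\le0$ on $[-1,1]$.

For complex $|\zeta|\le1$ we have $\|A(\zeta)\|_\infty\le2w+r(1+1/\eta)w\le5w/2$, so $f+\alpha/2\le3w$. In the upper unit half-disc, the semicircle has harmonic measure $\frac4\pi\arctan\eta$ at $\mathrm i\eta$. Since $f$ is subharmonic,

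$$f(\mathrm i\eta)+\frac\alpha2\le3w\cdot\frac{4\eta}\pi=\frac{3\alpha}{4\pi}<\frac\alpha4. \qquad ∎$$

### 2.2 Geometric means of the gains

We average resolvent entries over one parameter at a time, an idea familiar from localization theory [15]. We use geometric means because they multiply exactly and dominate the nominal gain.

**Proposition 1 (Common majorant).** In both settings, let $s\in\mathbb C$ satisfy $|s|\le2w$ and $\operatorname{Re}s\ge-\alpha/8$. There is a nonnegative matrix $M$ with positive diagonal such that:

- (a) $|((sI-A)^{-1})_{ij}|\le KM_{ij}$ for all $i,j$;
- (b) $M_{ia}M_{aj}\le M_{ij}$ for all $i,a,j$;
- (c) $\sum_jM_{ij}M_{ji}\le1$ for all $i$;
- (d) $V_{ij}\le CM_{ij}$ for all $i\ne j$.

*Proof.* Put $\rho=2/K$ and $\mathbb H=\{z:\operatorname{Re}z>-\alpha/4\}$. By Lemma 2, the resolvent

$$R(z,\Delta)=(zI-A-\Delta)^{-1}$$

is holomorphic and bounded for $z\in\overline{\mathbb H}$ and $\Delta\in\mathcal B_{2\rho}$.

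Let $z$ be random on $\partial\mathbb H$, distributed according to the harmonic measure $\mu_s$ seen from $s$. Independently, let each $\Delta_{ab}$ be uniform on the circle of radius $\rho V_{ab}$. Define

$$M_{ij}=K^{-1}\exp\mathbb E\ln|R_{ij}(z,\Delta)|,$$

with $\exp(-\infty)=0$. The logarithms are bounded above, so the integrations can be taken in any order.

*Step 1: domination.* The function $\ln|R_{ij}|$ is subharmonic in each variable. The sub-mean inequality in the entries of $\Delta$, followed by the Poisson inequality in $z$, gives

$$\ln(KM_{ij})\ge\int\ln|R_{ij}(z,0)|\,d\mu_s(z)\ge\ln|R_{ij}(s,0)|. \tag{8}$$

This proves (a).

*Step 2: composition.* We claim that, for all $i,a,b,j$,

$$M_{ia}V_{ab}M_{bj}\le M_{ij}. \tag{9}$$

Assume $t=\rho V_{ab}>0$, and fix every variable except $\delta=\Delta_{ab}$. By the Sherman–Morrison formula, $R_{ij}=(p+q\delta)/(1-c\delta)$, where $|c|t<1$ because $R$ has no pole in the disc $|\delta|\le t$. Differentiating in $\delta$ gives

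$$R_{ia}R_{bj}=\frac{q+pc}{(1-c\delta)^2}.$$

By Jensen's formula, the geometric mean of $|R_{ij}|$ on $|\delta|=t$ is $\max(|p|,t|q|)$. That of $|R_{ia}R_{bj}|$ is

$$|q+pc|\le\frac2t\max(|p|,t|q|).$$

Take logarithms and average over the remaining variables. Since $2/\rho=K$, we obtain (9). The case $a=b$ is (b).

*Step 3: return to the same neuron.* For $\Delta\in\mathcal B_{3\rho/2}$, we may change $\Delta_{ii}$ by any $\delta$ with $|\delta|\le\rho/2$ without losing invertibility. Hence $1-\delta R_{ii}\ne0$ for all such $\delta$, and

$$|R_{ii}(z,\Delta)|\le K. \tag{10}$$

Now let $\Delta\in\mathcal B_\rho$, and let $\Theta$ be diagonal with entries of modulus one. The function $\zeta\mapsto R_{ii}(z,\Delta+\zeta\Theta)$ is bounded by $K$ on $|\zeta|\le1/K$. Its derivative at 0 is $\sum_jR_{ij}\Theta_{jj}R_{ji}$. Choosing the phases and using Cauchy's estimate gives $\sum_j|R_{ij}R_{ji}|\le K^2$. Geometric means are at most arithmetic means, so (c) follows.

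*Step 4: no neuron can be made arbitrarily unresponsive.* We show that $M_{ii}\ge C^{-1/2}$. Then (9), with $a=i$ and $b=j$, gives (d).

The Neumann series gives $|R_{ii}(4w,0)|\ge1/(6w)$. The exponential of the hyperbolic distance in $\mathbb H$ between $s$ and $4w$ is

$$\frac{\big(|s-4w|+|s+4w+\alpha/2|\big)^2}{4(\operatorname{Re}s+\alpha/4)(4w+\alpha/4)}\le m:=\frac{80w}\alpha.$$

In particular, Harnack's inequality gives $\mu_s\le m\,\mu_{4w}$.

In the local setting, put $U(z)=\ln(K/|R_{ii}(z,0)|)$. This function is nonnegative by (10). By (8) and the Poisson inequality at $4w$,

$$-\ln M_{ii}\le\int U\,d\mu_s\le m\int U\,d\mu_{4w}\le m\,U(4w)\le m\ln(6wK)=\tfrac12\ln C.$$

In the global setting, put $F(z)=(z+d_i)R_{ii}(z,0)$. Let $A_\theta$ be obtained from $A$ by multiplying the slope of neuron $i$ by $\theta\in[0,1]$. Linearity of the determinant in row $i$ gives

$$\frac{\det(zI-A_\theta)}{\det(zI-A)}=\theta+(1-\theta)F(z).$$

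The left side does not vanish on $\mathbb H$, by (7). Hence $F$ omits $(-\infty,0]$, and $\sqrt F$ maps $\mathbb H$ into the right half-plane. The Schwarz–Pick lemma gives

$$|F(s)|\ge\frac{|F(4w)|}{m^2}\ge\frac2{3m^2}.$$

Using (a) and $|s+d_i|\le3w$, we conclude that

$$M_{ii}^{-1}\le\tfrac92\,wm^2K\le(42w/\alpha)^5=C^{1/2}. \qquad ∎$$

## 3 Hierarchy of robust networks

### 3.1 Heights and layers

**Theorem 1 (Robust amplification is hierarchical).** In both settings, for every neuron $j$ there are heights $h\in\mathbb R^N$ with $h_j=0$ such that:

1. $|G_{ab}|\le Ke^{h_a-h_b}$ for all $a,b$;
2. $V_{ab}\le Ce^{h_a-h_b}$ for all $a\ne b$;
3. every neuron reachable from $j$ is reachable by a path on which each edge climbs by at most $Z=\ln(4KwN)$.

*Proof.* Take $M$ from Proposition 1 at $s=0$, and set $e^{h_a}=\max_cM_{ac}>0$. Property (b) gives $M_{ab}\le e^{h_a-h_b}$. Properties (a) and (d) then give statements 1 and 2. Subtract a constant to make $h_j=0$.

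The heights satisfying statements 1 and 2 with $h_j=0$ thus form a nonempty polyhedron. Let $\mathcal R$ be the set of neurons reachable from $j$. By statement 2, the linear function $\sum_{a\in\mathcal R}h_a$ is bounded below on this polyhedron. Choose $h$ to minimize it.

Let $S$ be the set of neurons reachable from $j$ by paths as in statement 3, and let $T$ be its complement. Suppose $S\ne\mathcal R$. Every edge from $S$ to $T$ climbs by more than $Z$, so statement 2 is strict for $a\in T$, $b\in S$. We show that statement 1 is strict there too.

Put $\hat A_{ab}=A_{ab}e^{h_b-h_a}$ and $\hat G_{ab}=G_{ab}e^{h_b-h_a}$. All entries of $\hat G$ have modulus at most $K$. The block $E=\hat A_{TS}$ satisfies $\|E\|_\infty\le we^{-Z}=1/(4KN)$. Therefore $\hat G_{ST}E$ and $\hat G_{TT}E$ have norm at most $1/4$. The identity $\hat G\hat A=-I$ gives

$$\hat G_{SS}\hat A_{SS}=-(I+\hat G_{ST}E),\qquad \hat G_{TS}\hat A_{SS}=-\hat G_{TT}E.$$

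Consequently

$$\hat G_{TS}=\hat G_{TT}E\,(I+\hat G_{ST}E)^{-1}\hat G_{SS},$$

and every entry of $\hat G_{TS}$ has modulus at most $K/3$.

We can therefore lower all heights in $T$ by the same small amount while staying in the polyhedron. Since $T$ meets $\mathcal R$, this contradicts minimality. ∎

**Corollary 1 (A column of actual neurons).** Suppose $|G_{oj}|\ge1/\varepsilon$ with $\varepsilon\le1/K$. Assign neuron $a$ to layer $\lfloor h_a/Z\rfloor$. Some path from $j$ to $o$ visits each of the layers

$$0,1,\dots,\big\lfloor\ln(1/(K\varepsilon))/Z\big\rfloor.$$

Every edge that descends $n\ge1$ layers has $V_{ab}\le C(4KwN)^{-(n-1)}$.

*Proof.* Since $G_{oj}\ne0$, neuron $o$ is reachable from $j$. Statement 1 gives $h_o\ge\ln(1/(K\varepsilon))$. The path in statement 3 cannot skip a layer on its way up, and statement 2 bounds the descending edges. ∎

### 3.2 Feedback and gain

Let $\kappa(i\to j)$ be the largest product of the factors $V_{ab}/C$ along a path from $i$ to $j$. Set $\kappa(i\to i)=1$, and set $\kappa(i\to j)=0$ if there is no path. Note that $\kappa\le1$.

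**Theorem 2 (Feedback limits steady and transient gain).** In both settings, for every neuron $i$ and every $t\ge0$,

$$\sum_j|G_{ij}|\,\kappa(i\to j)\le2K,\qquad \sum_j|(e^{tA})_{ij}|\,\kappa(i\to j)\le4wKe^{-\alpha t/8}.$$

*Proof.* Take $s$ and $M$ as in Proposition 1. Properties (b) and (d) give $\kappa(i\to j)\le M_{ji}$ for $j\ne i$. Property (c) implies $M_{ii}\le1$. Using (a) and (c), we get

$$\sum_j|((sI-A)^{-1})_{ij}|\,\kappa(i\to j)\le2K. \tag{11}$$

The case $s=0$ is the first claim.

The boundary of $\{s:|s|\le2w,\ \operatorname{Re}s\le-\alpha/8\}$ encloses the spectrum of $A$ and has length at most $4\pi w$. Inequality (11) holds on its straight part. It also holds on its circular part, where $\|(sI-A)^{-1}\|_\infty\le1/w$. Cauchy's integral formula for $e^{tA}$ gives the second claim. ∎

## 4 Depth of contrast enhancers

### 4.1 Depth of the wiring diagram

The diameter of a strongly connected component is the largest directed distance between two of its neurons. The depth $\Lambda$ is the largest sum of $(1+\text{diameter})$ over the components met by one path.

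**Corollary 2 (Necessary depth).** In both settings, if every edge has $V_{ab}\ge\omega$, where $0<\omega\le w$, then $\|G\|_\infty\le(C/\omega)^\Lambda$.

*Proof.* Let $S$ be a component of diameter $\ell$. Block triangularity gives $G_{SS}=-A_{SS}^{-1}$, and Theorem 2 gives $\|G_{SS}\|_\infty\le2K(C/\omega)^\ell$.

Let $z=Gy$ with $\|y\|_\infty\le1$. Then $z_S=G_{SS}(y_S+A_{SS^c}z_{S^c})$ and $\|A_{SS^c}\|_\infty\le w-1$. Since $2Kw\le C/\omega$,

$$\|z_S\|_\infty\le(C/\omega)^{\ell+1}\max\big(1,\ \max\{|z_b|:b\notin S\text{ has an edge into }S\}\big).$$

Induction over the components, from upstream to downstream, completes the proof. ∎

Together with Lemma 1, this proves (3).

**Proposition 2 (The order is attained).** Let $\alpha<1/2$, and let $\phi$ be as in Assumption 1.

1. The $L$-layer column of [3], with $D=I$ and $1/2<w_{EE}<1-\alpha$, is $\alpha$-robustly monostable and resolves $\varepsilon=e^{-\Omega(L)}$.
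2. Take any connected undirected graph of diameter $\ell\ge1$ and degree at most $q$, with arbitrary signs prescribed on both directions of each edge. It carries an $\alpha$-robustly monostable network with $w\le6$ and weights of modulus at least $1/(256q)$ that resolves $2^{-\ell}$.

*Proof.* (1) Each layer has two self-exciting neurons, each reciprocally coupled to one inhibitory neuron. Each excitatory neuron drives its counterpart in the next layer with weight $w_{EE}$.

After any admissible perturbation, the diagonal of $W-D$ is negative. Each layer is a tree whose reciprocal weights have opposite signs, so a positive diagonal scaling makes its off-diagonal part skew-symmetric. The diagonal blocks of $W-D$ are therefore $\mathcal{LDS}$, and so is the block triangular matrix $W-D$. By [4, Theorem IV.6], $\mathcal{LDS}$ gives a globally exponentially stable equilibrium for every input and every nondecreasing nonexpansive activation.

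At an operating point with all slopes 1, the difference between the two excitatory channels is multiplied by $w_{EE}/(1-w_{EE})>1$ from each layer to the next.

(2) Choose a shortest path $a_0,\dots,a_\ell$ realizing the diameter. Give its forward edges modulus 4 and all other directed edges modulus $1/(256q)$. Use $D=I$ and no self-weights. With $p_a=32^{\operatorname{dist}(a_0,a)}$,

$$\sum_b|W_{ab}|\,p_b/p_a\le\tfrac18+\tfrac18=\tfrac14.$$

Since $(1+\alpha)/4<1-\alpha$, every perturbed network is a contraction in the corresponding weighted maximum norm.

Let the slopes be 1 on the path and tend to 0 elsewhere. The limiting active block of $I-W$ is tridiagonal, with eigenvalues of modulus at most $5/4$. The gain from $a_0$ to $a_\ell$ is therefore at least $4^\ell(5/4)^{-\ell-1}>2^\ell$. ∎

### 4.2 The exact cost per synapse

**Theorem 3 (Path length).** Let $A$ be $\alpha$-robust, and let $\nu>0$ bound $\sum_{b\ne a}|A_{ab}|$ for all $a$. Here paths follow the nonzero off-diagonal entries of $A$.

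1. If every path has at most $L$ neurons, then
$$\|G\|_\infty\le\frac1\alpha\sum_{\ell=0}^{L-1}\Big(\frac\nu\alpha\Big)^\ell.$$
Equality holds for a chain with diagonal entries $-\alpha$ and forward weights $\nu$.
2. Suppose every principal submatrix of $A$ is also $\alpha$-robust, and let $z$ be column $j$ of $G$. Then $|z_j|\le1/\alpha$. Every neuron $o$ with $z_o\ne0$ is reached from $j$ by a path on which $|z|$ grows by at most a factor $\nu/\alpha$ at each edge.

*Proof.* (1) Let $\Xi$ be diagonal with independent uniform signs $\xi_a$. Robustness implies

$$\det(I-\alpha G\Xi)=\frac{\det(-A-\alpha\Xi)}{\det(-A)}\ge0.$$

This random variable has mean 1. Its coefficient of $\prod_{a\in S}\xi_a$ is $(-\alpha)^{|S|}\det G_{SS}$. Multiplying by that product and averaging gives

$$|\det G_{SS}|\le\alpha^{-|S|}. \tag{12}$$

Mason's path formula [16], combined with Jacobi's identity for complementary minors, reads

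$$G_{oj}=\sum_{\gamma:\,j\to o}A_\gamma\det G_{\gamma\gamma}.$$

Here $A_\gamma$ is the product of the entries along the path $\gamma$, and $G_{\gamma\gamma}$ is the principal submatrix on its neurons. The paths with $\ell$ edges that end at $o$ have total absolute weight at most $\nu^\ell$. Now (12) gives the bound. For the chain, equality follows by direct inversion.

(2) The bound on $z_j$ is (12) with $S=\{j\}$. Let $U$ be the set of neurons with $z_a\ne0$ that cannot be reached in the stated way, and suppose it is nonempty.

For $a\in U$ we have $(Az)_a=0$. Every $b\notin U$ with $A_{ab}\ne0$ satisfies $|z_b|<(\alpha/\nu)|z_a|$. Thus $|(A_{UU}z_U)_a|<\alpha|z_a|$ for all $a\in U$. Some diagonal perturbation with entries smaller than $\alpha$ therefore makes $A_{UU}$ singular, contradicting (7). ∎

In a robustly monostable network, the hypothesis of part 2 follows from Lemma 1 by setting the slopes outside any given subset to zero. This proves (4).

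## 5 Amplification in zero-sum networks

Let $J$ be diagonal, with entries $+1$ on the excitatory neurons and $-1$ on the $k$ inhibitory neurons, and write $[x,y]=y^*Jx$. We use Pontryagin's theorem in finite dimensions [17, Section 5.12]: if $JA$ is Hermitian, then $A$ has a $k$-dimensional invariant subspace of $\mathbb C^N$ on which $[x,x]\le0$.

Resolvent growth of order at most $2k+1$ for a fixed operator of this kind is classical [18]. Part 2 below gives a bound that is uniform over networks.

**Theorem 4 (Zero-sum gain).** Let $W$ have the form (5), with $k$ inhibitory neurons and $\|B\|_2\le\beta$, where $\beta\ge\alpha$. Parts 1 and 2 hold for any slope matrix and need no bound on $N$, $P$ or $Q$.

1. If $A$ is $\alpha$-robust, then $\|G\Sigma\|_2\le1/\alpha$.
2. If all eigenvalues of $A$ have real part at most $-\alpha$, then $\|G\Sigma\|_2\le(2/\alpha)(8\beta/\alpha)^{2k}$.
3. For every $k\ge1$ there is such a network obeying Dale's law, with $k+1$ excitatory neurons, $D=I$, $\beta=2$, $w\le7$ and activation $[\,\cdot\,]_0^1$, that has the following property. For some $g\ge\alpha^{-(2k+1)}$ and every stimulus $|c|<1/(2g)$ added to the bias of one excitatory neuron, the equilibrium is globally asymptotically stable. All its eigenvalues equal $-\alpha$, and that neuron's rate is $1/2+gc$.

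*Proof.* Put $\tilde A=-D+\Sigma^{1/2}W\Sigma^{1/2}$. For every diagonal $\Delta$, the matrices $A+\Delta$ and $\tilde A+\Delta$ have the same characteristic polynomial. Moreover, $J\tilde A$ is symmetric and $G\Sigma=-\Sigma^{1/2}\tilde A^{-1}\Sigma^{1/2}$. For parts 1 and 2 it suffices to bound $\|\tilde A^{-1}\|_2$.

(1) The symmetric matrix $J\tilde A$ has a real eigenvalue $\lambda$ with $|\lambda|=1/\|\tilde A^{-1}\|_2$. Then $A-\lambda J$ is singular, so (7) forces $|\lambda|\ge\alpha$.

(2) Let $\mathcal L$ be a subspace given by Pontryagin's theorem for $\tilde A$, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\tilde A$ on it. Its $J$-orthogonal complement $\mathcal M$ is invariant. The form is nonnegative on $\mathcal M$, since no nonpositive subspace has dimension $k+1$.

On $\mathcal M$ modulo null vectors, $\tilde A$ is self-adjoint and its eigenvalues are at most $-\alpha$. Hence

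$$|[\tilde A^{-1}x,y]|\le\alpha^{-1}\|x\|_2\|y\|_2\qquad(x,y\in\mathcal M). \tag{13}$$

The antisymmetric part of $\tilde A$ has norm at most $\beta$. Thus $\|(\tilde A-\mu I)^{-1}\|_2\le1/\beta$ for $\mu=\pm2\mathrm i\beta$. For $|\lambda|\ge\alpha$ define

$$T_{\lambda,\mu}=(I-\tilde A/\lambda)(I-\tilde A/\mu)^{-1}.$$

The identities

$$T_{\lambda,\mu}=\frac\mu\lambda\big(I+(\mu-\lambda)(\tilde A-\mu I)^{-1}\big),\qquad \tilde A^{-1}(T_{\lambda,\mu}-I)=\Big(\frac\mu\lambda-1\Big)(\tilde A-\mu I)^{-1}$$

bound the norms of these matrices by $\tau=8\beta/\alpha$ and $3/\alpha$, respectively.

Let $T=\prod_jT_{\bar\lambda_j,\,2\mathrm i\beta}$. Its $J$-adjoint $T^+=\prod_jT_{\lambda_j,\,-2\mathrm i\beta}$ vanishes on $\mathcal L$, so the range of $T$ lies in $\mathcal M$. By (13),

$$\|\tilde A^{-1}T^+T\|_2\le\tau^{2k}/\alpha.$$

All these matrices commute. Telescoping the $2k$ factors of $T^+T$ gives

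$$\|\tilde A^{-1}(T^+T-I)\|_2\le\frac3\alpha\sum_{n<2k}\tau^n\le\frac{\tau^{2k}}\alpha,$$

because $\tau\ge8$. Adding the two bounds proves part 2.

(3) Measure all rates from $1/2$, and let $\operatorname{sat}$ clip to $[-1/2,1/2]$. This only changes the biases. Take excitatory rates $x_0,\dots,x_k$ and inhibitory rates $y_1,\dots,y_k$. Put $a=1-\alpha$, $e_n=x_n-y_n$ for $1\le n\le k$, and $e_{k+1}=c$. Define

$$\begin{aligned}
\dot x_0&=-x_0+\operatorname{sat}(ax_0+e_1),\\
\dot x_n&=-x_n+\operatorname{sat}(ax_n+x_{n-1}+ae_n+e_{n+1}),\\
\dot y_n&=-y_n+\operatorname{sat}(ax_n+x_{n-1}).
\end{aligned}$$

Expanding the $e_n$ shows that the weights have the form (5). The matrix $P$ is tridiagonal and nonnegative, $Q=0$, and $B$ is bidiagonal with entries $a$ and 1. This gives Dale's law, $\|B\|_2\le2$ and $w\le7$.

In the unsaturated region,

$$\dot e_n=-\alpha e_n+e_{n+1},\qquad \dot x_0=-\alpha x_0+e_1,\qquad \dot x_n=-\alpha x_n+x_{n-1}+ae_n+e_{n+1}. \tag{14}$$

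This system is triangular in the order $e_k,\dots,e_1,x_0,\dots,x_k$, with all diagonal entries equal to $-\alpha$. Its equilibrium has $x_k=gc$, where

$$g=\alpha^{-(2k+1)}+\sum_{n=1}^k\alpha^{-2n}.$$

For the nonlinear system, the absolute values of these variables satisfy (14) as upper differential inequalities, because $\operatorname{sat}$ is nonexpansive and vanishes at 0. Their upper limits are therefore bounded by the equilibrium of (14) with stimulus $|c|$. It follows that every argument of $\operatorname{sat}$ has modulus with upper limit at most $g|c|<1/2$. Every trajectory eventually stays in the unsaturated region, where (14) makes it converge to the equilibrium. ∎
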